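# Beyond Exponential Rates: Optimal Simulation of Finite Random Variables from a Known Memoryless Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a non-degenerate distribution $Q$ with finite support can be simulated by a function of $n$ i.i.d. samples from a known distribution $P$ on $m\ge2$ letters. For every such $Q$ and Lebesgue-almost every $P$, the smallest error in total variation or Kolmogorov–Smirnov distance is $\exp(-(c_m+o(1))n^m)$, where $c_m=\frac1{(m-1)!}\left(\frac12+\dots+\frac1m\right)$. In particular, for almost every biased coin, the best approximation of a fair coin from $n$ tosses has error $e^{-(1/2+o(1))n^2}$. If the probabilities of $P$ are algebraic, then for almost every $Q$ the error is $\mathsf H(P)^{-n}$ up to polynomial factors, where $\mathsf H$ is an explicit arithmetic height. For all remaining $P$ the error decays superexponentially. In contrast, simulators that do not know $P$ attain superexponential decay only on a null set of seed distributions.

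## 1 Introduction

The parity of $n$ tosses of a coin with bias $p$ is a fair bit up to an error of $\frac12|1-2p|^n$. Von Neumann's procedure [1], stopped after $n$ tosses, also has exponentially small error. Neither rule uses the value of $p$. This paper asks how much smaller the error can be made when the seed distribution is known.

Yu [2] studied this comparison for general seeds and targets. For a discrete seed $P$ and a *continuous* target, he showed that the optimal Kolmogorov–Smirnov error is $\frac12(\max_ip_i)^n$, and that a universal simulator attains the same exponent. For a *finite* target, he obtained the non-universal upper bound $(\min_ip_i)^ne^{o(n)}$ by a greedy construction [2, Prop. 2.3], with no matching converse. To our knowledge, this is the best available bound for a general known seed. It is the probability of the least likely input sequence, so it looks like a natural limit of resolution.

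Other work on discrete simulation concerns different regimes. Knuth and Yao [3] and Han and Hoshi [4] allow an unbounded number of samples. Optimal approximation from a fixed number of samples is understood for uniform seeds [5, 6]. Feldman et al. [7] obtain exact simulation in bounded time with coins designed for the target. Our problem can also be viewed as number partitioning, which has been analyzed for independent random weights [8]. Here, however, the $m^n$ weights are functions of only $m-1$ parameters.

We answer two questions. 1) What is the true rate of non-universal simulation for a finite target? 2) Is universal simulation still almost as accurate? The answer to the first depends on the arithmetic of $P$. For almost every $P$, the logarithm of the reciprocal error grows like $n^m$, and we find the leading constant. Exponential rates occur only for algebraic $P$. The answer to the second question is negative for almost every $P$.

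The output probabilities of a simulator are integer polynomials in $P$, a familiar fact in the study of Bernoulli factories [9]. Our problem thus belongs to metric Diophantine approximation, with degree and logarithmic height both of order $n$. The closest results are of two kinds.

First, theorems of Nesterenko, Amoroso and Mikhailov [10–12] give $\log|F(x)|\ge-C_x(1+\deg F+\log\operatorname{height}F)^{d+1}$ for almost every point $x$ in dimension $d$ and all nonzero integer polynomials $F$. They yield a converse of order $n^m$ for rational targets. They give neither our constant nor achievability.

Second, the non-divergence theorem of Kleinbock and Margulis [13] gives sharp exponents for fixed degree. We use a dyadic form of their marking argument, which avoids constants exponential in the rank. Applied directly in degree $n$, it still loses a factor $e^{O(n\log n)}$ in each coefficient, more than the size of any type class. Our main step reduces this loss to $e^{o(n)}$. We show that on most tiny cubes, all the relevant integer polynomials behave like polynomials of degree $O(n^{m/(m+1)})$.

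### 1.1 Problem Formulation

Throughout, the seed distribution $P=(p_1,\dots,p_m)$ on $\mathcal X=\{1,\dots,m\}$ has $m\ge2$ and all $p_i>0$. The target $Q$ has atoms $y_1<\dots<y_r$, where $r\ge2$, with positive masses $q_1,\dots,q_r$ summing to one. For $\theta\in\{\mathrm{KS},\mathrm{TV}\}$, the optimal non-universal error is
$$E_\theta(P^n,Q):=\inf_{f:\mathcal X^n\to\mathbb R}|P^n\circ f^{-1}-Q|_\theta .$$
Here the TV distance is the supremum of the differences of probabilities over Borel sets, and the KS distance is the supremum over half-lines $(-\infty,y]$.

Put $d=m-1$ and $p(x)=(x_1,\dots,x_d,1-\sum_ix_i)$. We identify $P=p(x)$ with $x\in[0,1]^d$. "Almost every" refers to Lebesgue measure on $x$, or on the masses of $Q$ with its support fixed. Logarithms are natural. Table 1 lists the results.

| Seed $P$ | Target $Q$ | Error for large $n$ |
|---|---|---|
| **Non-universal simulation** | | |
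| almost every | any fixed | $\exp(-(c_m+o(1))n^m)$ (Thm. 2.1) |
| any fixed | almost every | $\ge\exp(-(c_m+o(1))n^m)$ (Prop. 2.1) |
| algebraic | any | $\le n^{O(1)}\mathsf H(P)^{-n}$ (Thm. 2.2) |
| algebraic | almost every | $\ge n^{-2}\mathsf H(P)^{-n}$ (Thm. 2.2) |
| non-algebraic | any | $\le e^{-\omega(n)}$ (Thm. 2.3) |
| **Universal simulation** | | |
| almost every | any fixed | not $e^{-\omega(n)}$ (Thm. 3.1) |

*Table 1. Results for non-degenerate finite targets, valid for both distances.*

Let $\mathcal U_n=\{u\in\mathbb Z_{\ge0}^m:\sum_iu_i=n\}$ be the set of types. There are $\binom nu$ sequences of type $u$, each of probability $p^u=\prod_ip_i^{u_i}$. Write $\pi_u(x)=\binom nup(x)^u$. By Stirling's formula, for large $n$,
$$\pi_u(x)\ge n^{-m}\quad\text{if }\max_i|u_i-np_i(x)|\le2,\tag{1}$$
uniformly on compact subsets of the open simplex.

The probabilities of subsets of $\mathcal X^n$ are the values of the polynomials in
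$$\mathcal F_n:=\Big\{\sum_ua_up(x)^u:\ a_u\in\mathbb Z,\ 0\le a_u\le\tbinom nu\Big\}.$$
Considering the event $\{f\le y_1\}$ gives
$$E_{\rm TV}(P^n,Q)\ge E_{\rm KS}(P^n,Q)\ge\min_{F\in\mathcal F_n}|F(x)-q_1|.\tag{2}$$
Every $F\in\mathcal F_n$ has $F(0)\in\{0,1\}$, so
$$\sup_{[0,1]^d}|F-q_1|\ge q_*:=\min\{q_1,1-q_1\}.\tag{3}$$
Stirling's formula and a Riemann sum give
$$V_n:=\sum_{u\in\mathcal U_n}\log\binom nu=c_mn^m+O(n^{m-1}\log n),\tag{4}$$
where $c_m$ is the integral of the Shannon entropy over the simplex:
$$c_m=m\int_0^1(-s\log s)\frac{(1-s)^{m-2}}{(m-2)!}\,ds=\frac1{(m-1)!}\sum_{j=2}^m\frac1j .$$

Our simulators divide each type class roughly in the proportions $q_1,\dots,q_r$, arranged so that the rounding errors cancel.

**Definition 1.1.** A set $\mathcal A\subseteq\mathcal U_n$ *has precision $\varepsilon$ at $P$* if for every $a\in\mathbb R^{\mathcal A}$ there is $z\in\mathbb Z^{\mathcal A}$ with
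$$|z_u-a_u|\le\frac1n\binom nu\quad(u\in\mathcal A),\qquad\Big|\sum_{u\in\mathcal A}(z_u-a_u)p^u\Big|\le\varepsilon .$$

**Lemma 1.1.** *Let $n\ge n_0(P,Q)$. If $\mathcal A$ has precision $\varepsilon$ at $P$ and $\pi(\mathcal A):=\sum_{u\in\mathcal A}\pi_u\ge n^{-m}$, then $E_{\rm TV}(P^n,Q)\le r\varepsilon$.*

*Proof.* Fix $j<r$. For $u\notin\mathcal A$, set $z_{j,u}=\lfloor q_j\binom nu\rfloor$. This leaves a deficit
$$\Delta_j=\sum_{u\notin\mathcal A}\Big(q_j\tbinom nu-z_{j,u}\Big)p^u\in\big[0,(n+1)^m(\max_ip_i)^n\big].$$
For $u\in\mathcal A$, obtain $z_{j,u}$ by applying Definition 1.1 to $a_u=(q_j+\Delta_j/\pi(\mathcal A))\binom nu$. Then $z_{j,u}/\binom nu=q_j+o(1)$ uniformly on $\mathcal A$.

Since all $q_j$ are positive, we have $z_{j,u}\ge0$ and $\sum_{j<r}z_{j,u}\le\binom nu$ for every type $u$. Map $z_{j,u}$ sequences of type $u$ to $y_j$, and the remaining ones to $y_r$. For each $j<r$, the probability of $y_j$ is within $\varepsilon$ of $q_j$. ∎

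### 1.2 Standard Inequalities

Cubes are closed and axis-parallel. The dyadic subcubes of a cube are the cube itself and those obtained by repeated bisection of all sides. For a polynomial $G$, let $\|G\|_1$ be the sum of the absolute values of its coefficients.

Let $G\ne0$ be a real polynomial of total degree at most $D$, where $D\ge1$, and let $J\subset\mathbb R^d$ be a cube. The Remez inequality of Brudnyi and Ganzburg [14] gives
$$|\{x\in J:|G(x)|\le\varepsilon\sup\nolimits_J|G|\}|\le4d\,\varepsilon^{1/D}|J|.\tag{5}$$
If $J\subseteq[-K,K]^d$ has side $s\le1$, then
$$\sup\nolimits_J|G|\ge(s/C)^D\|G\|_1,\qquad C=C(d,K).\tag{6}$$
This follows from the exponential bound on the coefficients of a polynomial bounded on $[0,1]$, applied in each variable, and an affine substitution.

Finally, Banaszczyk's transference theorem [15] states that a full-rank lattice $\Gamma$ in an $N$-dimensional Euclidean space satisfies
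$$(\text{covering radius of }\Gamma)\cdot\min_{0\ne b\in\Gamma^*}\|b\|\le N/2,\tag{7}$$
where $\Gamma^*$ is the dual lattice.

## 2 Non-universal Simulation of a Finite Random Variable

### 2.1 Almost all seed distributions

Counting simulators gives a limit that applies to every seed.

**Proposition 2.1.** *For every $P$ and almost every $Q$, we have $E_{\rm KS}(P^n,Q)\ge\exp(-c_mn^m-O(n^{m-1}\log n))$ for all large $n$.*

*Proof.* We have $|\mathcal F_n|\le2^{|\mathcal U_n|}e^{V_n}$. The numbers $q_1$ within $n^{-2}/|\mathcal F_n|$ of some value $F(x)$, $F\in\mathcal F_n$, form a set of measure at most $2n^{-2}$. Apply the Borel–Cantelli lemma, (2) and (4). ∎

Our main theorem says that almost every seed reaches this limit for all targets at once. Its converse applies to any prescribed target, such as a fair coin.

**Theorem 2.1.** *Fix $m\ge2$ and a non-degenerate target $Q$ with finite support. For almost every $P$ and $\theta\in\{\mathrm{KS},\mathrm{TV}\}$, as $n\to\infty$,*
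$$E_\theta(P^n,Q)=\exp\Big(-c_mn^m+O\big(n^{m-\frac1{m+1}}\log n\big)\Big).$$
*The implied constant may depend on $P$ and $Q$. For the upper bound on $E_\theta$, the exceptional set of seeds is independent of $Q$.*

For example, $c_2=\frac12$ and $c_3=\frac5{12}$. The exceptional set for the lower bound must depend on $Q$, because $P$ simulates itself exactly.

The proof rests on two propositions, stated in terms of the following version of (5).

**Definition 2.1.** Let $L,\eta\ge0$. A function $G$ is *$(L,\eta)$-regular* on a cube $I$ if every dyadic subcube $J$ of $I$ satisfies
$$|\{x\in J:|G(x)|<e^{-L}\sup\nolimits_J|G|\}|\le\eta|J|.$$

Given real polynomials $\varphi_1,\dots,\varphi_N$ and weights $w_1,\dots,w_N\ge1$, write
$$F_a=\sum_ia_i\varphi_i,\qquad\|a\|^2=\sum_i\frac{a_i^2}{w_i^2},\qquad V=\sum_i\log w_i,\qquad w_{\min}=\min_iw_i .$$
For a subspace $W\subseteq\mathbb R^N$, put $h_W(x)=\max\{|F_a(x)|:a\in W,\ \|a\|\le1\}$. The next proposition is proved in Appendix A.

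**Proposition 2.2.** *Assume that $F_a$ is $(L,\eta)$-regular on $I$ for every $a\in\mathbb Z^N$ with $\|a\|\le2N$. Let $\lambda=4e^L$ and $\beta>0$. Each conclusion below holds for all $x\in I$ outside a set of measure at most $2^dN\eta|I|$.*

*(a) Suppose that $\sup_Ih_W\ge\beta$ for every $W\ne\{0\}$. Then every nonzero $a\in\mathbb Z^N$ with $\|a\|\le1/(2\lambda)$ satisfies $|F_a(x)|\ge\beta e^{-V}/(2\lambda)$.*

*(b) Suppose that $h_{\mathbb R^N}\le\beta$ on $I$, and that $\sup_Ih_W\ge\beta w_{\min}^{-j}$ for every $W$ of codimension $j$, $1\le j<N$. Then for every $a\in\mathbb R^N$ there is $z\in\mathbb Z^N$ with*
$$|z_i-a_i|\le N\lambda w_i\quad(1\le i\le N),\qquad|F_{z-a}(x)|\le N\lambda\beta e^{-V}.$$

For our application we need $N\eta$ to be summable in $n$ and $L=o(n)$. Arbitrary real polynomials of degree $n$ are not this regular. Integer polynomials of moderate height are, on most small cubes. Put
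$$\ell:=n^{m/(m+1)}\log n .$$
Then $\ell=o(n)$, and $n^d\ell$ is the error term in Theorem 2.1. The following is proved in Appendix B.

**Proposition 2.3.** *For all large $n$, there exist $L=O(\ell)$, a power $\rho$ of $1/2$ with $\log(1/\rho)=\Theta(\ell)$, and a family of dyadic subcubes of $[0,1]^d$ of side $\rho$, called typical, such that:*

1. *The typical cubes cover $[0,1]^d$ except for a set of measure $O(n^{-3})$.*
2. *On each typical cube, every $F\in\mathbb Z[x_1,\dots,x_d]$ with $\deg F\le n$ and $\|F\|_1\le n^n$ is $(L,4dn^{-m-2})$-regular.*

*The implied constants depend only on $m$.*

*Proof of Theorem 2.1.* Take $L$ and $\rho$ from Proposition 2.3, and put $\lambda=4e^L$ and $\eta=4dn^{-m-2}$. We apply Proposition 2.2 on typical cubes, with $\varphi_u=p(x)^u$ and $N\le(n+1)^d$. The exceptional sets, together with the non-typical cubes, then have total measure $O(n^{-3})$. Both applications will have $w_u\le e^{O(\ell)}\binom nu$. Since $\|\varphi_u\|_1\le m^n$, the condition $\|a\|\le2N$ implies $\|F_a\|_1\le e^{O(n)}\le n^n$. So the regularity hypothesis holds.

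We first record a lower bound. The identity $x^\gamma=x^\gamma(\sum_ip_i(x))^{n-|\gamma|}$ and a dimension count show that the $\varphi_u$ form a basis of the polynomials of degree at most $n$. The same identity shows that the coordinates of $G$ in this basis have absolute sum at most $m^n\|G\|_1$. Hence (6) gives, on each typical cube $I$,
$$\sup_I\Big|\sum_u\alpha_u\pi_u\Big|\ge(\rho/C)^n=e^{-O(n\ell)}\qquad\text{whenever }\sum_u\alpha_u^2=1.\tag{8}$$

**Achievability.** Fix $\delta>0$. Let $I$ be a typical cube containing a point $x^0$ with $\min_ip_i(x^0)\ge\delta$. For large $n$, all $p_i\ge\delta/2$ on $I$. With a constant $C_1$ to be chosen, put
$$g=\lceil C_1\ell\rceil,\qquad\mathcal A=\{u\in\mathcal U_n:\min_iu_i\ge g\},\qquad N=|\mathcal A|,$$
$$\beta=\frac1{nN\lambda},\qquad w_u=\beta\binom nu .$$
Then $w_{\min}\ge\beta\binom ng\ge\beta2^g$, and $h_{\mathbb R^N}\le\beta\sum_u\pi_u\le\beta$ on $I$. We claim that every nonzero subspace $W$ of codimension $j\ge1$ satisfies
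$$\sup\nolimits_Ih_W\ge\beta e^{-C_2j\ell}\tag{9}$$
for large $n$, where $C_2$ depends only on $m$ and $\delta$.

In the coordinates $\alpha_u=a_u/w_u$, the norm is the standard one and $F_a=\beta\sum\alpha_u\pi_u$. Thus (8) proves (9) when $j\ge\delta n/4$.

Suppose that $j<\delta n/4$. Choose a type $u^0$ with $|u^0_i-np_i(x^0)|\le1$ for all $i$. The $j+1$ types $u^s=u^0+s(\mathbf e_1-\mathbf e_m)$, $0\le s\le j$, lie in $\mathcal A$. So $W$ contains a unit vector supported on them. For this vector,
$$\sum_{s=0}^j\alpha_{u^s}\pi_{u^s}=\pi_{u^0}\,R(p_1/p_m),\qquad R(z)=\sum_{s=0}^j\alpha_{u^s}\frac{\binom n{u^s}}{\binom n{u^0}}z^s,\qquad\|R\|_1\ge n^{-j}.$$
On $I$ we have $\pi_{u^0}\ge n^{-m}$ by (1). The function $p_1/p_m$ has $x_1$-derivative at least $1$, so its range on $I$ contains an interval of length $\rho$ inside $[0,2/\delta]$. By (6) in one variable,
$$\sup\nolimits_Ih_W\ge\beta n^{-m}\big(\rho/(C_\delta n)\big)^j .$$
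This proves (9).

Now choose $C_1$ so large that $w_{\min}\ge e^{C_2\ell}$. By Proposition 2.2(b), $\mathcal A$ has precision $e^{-V}$ at every non-exceptional point of $I$. Only $O(\ell n^{d-1})$ types lie outside $\mathcal A$, and each contributes $O(n)$ to $V_n$. Also $\log(1/\beta)=O(\ell)$. Hence $V=V_n-O(n^d\ell)$.

Since $\pi(\mathcal A)\ge n^{-m}$ by (1), Lemma 1.1 applies. The Borel–Cantelli lemma and (4) give the required upper bound for almost every $P$ with $\min_ip_i\ge\delta$. The exceptional sets do not involve $Q$. Finally, let $\delta\to0$ along a sequence.

**Converse.** Now use all types, with $N=|\mathcal U_n|$ and $w_u=2\lambda\sqrt N\binom nu$. By (8), Proposition 2.2(a) applies with $\beta=(\rho/C)^n$. The difference of two members of $\mathcal F_n$ has $|a_u|\le\binom nu$, and hence $\|a\|\le1/(2\lambda)$. We obtain a set $Z_n\subseteq[0,1]^d$ of measure $O(n^{-3})$ such that
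$$|F(x)-F'(x)|\ge2\varepsilon_n\qquad(x\in[0,1]^d\setminus Z_n,\ \ F\ne F'\text{ in }\mathcal F_n),\tag{10}$$
where $\varepsilon_n=\beta e^{-V}/(4\lambda)=\exp(-V_n-O(n^d\ell))$.

We pass from (10) to the fixed number $q_1$ by a dyadic version of the inhomogeneous transference argument of Beresnevich and Velani [16]. Consider all pairs $(F,J)$ in which $F\in\mathcal F_n$ and $J$ is a maximal dyadic subcube of $[0,1]^d$ with $\sup_J|F-q_1|<\varepsilon_n$. By (3), $J$ has a parent cube, on which the supremum is at least $\varepsilon_n$. Applying (5) to the parent gives
$$|\{x\in J:|F(x)-q_1|\le n^{-3n}\varepsilon_n\}|\le4d\,2^dn^{-3}|J|.\tag{11}$$

Distinct pairs with $J\not\subseteq Z_n$ have cubes with disjoint interiors. Indeed, suppose that $(F,J)$ and $(F',J')$ are such pairs with $J\subseteq J'$. Then (10), at a point of $J\setminus Z_n$, forces $F=F'$. Maximality then forces $J=J'$.

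By continuity, any $x$ with $|F(x)-q_1|\le n^{-3n}\varepsilon_n$ lies in the cube of some pair $(F,J)$. Summing (11), we find that
$$\Big|\Big\{x\in[0,1]^d:\min_{F\in\mathcal F_n}|F(x)-q_1|\le n^{-3n}\varepsilon_n\Big\}\Big|\le|Z_n|+4d\,2^dn^{-3}=O(n^{-3}).$$
The Borel–Cantelli lemma, (2) and (4) complete the proof. ∎

### 2.2 Algebraic seed distributions

Theorem 2.1 says nothing about an individual seed. For those we use a dual criterion.

**Lemma 2.1.** *Let $\mathcal A\subseteq\mathcal U_n$ be nonempty, $N=|\mathcal A|$ and $S>0$. Assume that $|\xi|\ge S$ whenever $\xi\in\mathbb R$ and $b\in\mathbb Z^{\mathcal A}\setminus\{0\}$ satisfy*
$$|b_u-\xi p^u|\le nN\Big/\binom nu\qquad(u\in\mathcal A).\tag{12}$$
*Then $\mathcal A$ has precision $N/S$ at $P$.*

*Proof.* Put $w_u=\binom nu/(nN)$, and give $\mathbb R^{\mathcal A}$ the squared norm $\sum a_u^2/w_u^2+S^2(\sum a_up^u)^2$. The squared dual norm of $b$ is
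$$\min_{\xi\in\mathbb R}\Big\{\sum_uw_u^2(b_u-\xi p^u)^2+\xi^2/S^2\Big\}.$$
By assumption, this is at least $1$ for every nonzero integer vector $b$. Apply (7). ∎

Call $P$ *algebraic* if all $p_i$ are algebraic numbers. In this case let $K=\mathbb Q(p_1,\dots,p_m)$ and $\kappa=[K:\mathbb Q]$. Let $\mathfrak a$ be the fractional ideal generated by the $p_i$, with norm $\mathrm N\mathfrak a$. Define
$$\mathsf H(P):=\frac1{\mathrm N\mathfrak a}\prod_{\sigma:K\hookrightarrow\mathbb C}s_\sigma,\qquad s_\sigma:=\sum_{i=1}^m|\sigma p_i| .$$
This is the projective height of $P$ relative to $K$, with the sum norm at the infinite places. Note that $s_{\rm id}=1$. For rational $P$, the height is the least common denominator of the $p_i$.

**Theorem 2.2.** *Assume that $P$ is algebraic.*

1. *For every $Q$, we have $E_{\rm TV}(P^n,Q)\le n^{O(1)}\mathsf H(P)^{-n}$ for all large $n$.*
2. *For almost every $Q$, we have $E_{\rm KS}(P^n,Q)\ge n^{-2}\mathsf H(P)^{-n}$ for all large $n$.*
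3. *If the masses of $Q$ are rational with common denominator $B$, then for each $n$, either exact simulation is possible or $E_{\rm KS}(P^n,Q)\ge B^{-\kappa}\mathsf H(P)^{-n}$.*

Parts 2 and 3 use the norm argument familiar from Garsia's separation lemma [17]. Part 1 adapts Pisot's treatment of geometric sequences that stay close to the integers [18].

*Proof.* Write $\mathsf H=\mathsf H(P)$.

**Converse.** Let $\gamma\ne0$ be a difference of two values $F(x)$ with $F\in\mathcal F_n$. Then $\gamma\in\mathfrak a^n$, so $\prod_\sigma|\sigma\gamma|\ge(\mathrm N\mathfrak a)^n$. Also $|\sigma\gamma|\le s_\sigma^n$. Hence
$$|\gamma|\ge\mathsf H^{-n}.\tag{13}$$
Thus there are at most $\mathsf H^n+1$ distinct values, and Part 2 follows as in Proposition 2.1. Taking $n=1$ also shows that $\mathsf H\ge1/\min_ip_i>1$.

For Part 3, suppose that exact simulation is impossible. Then every simulator $f$ has $P^n(f\le y_j)\ne t_j:=q_1+\dots+q_j$ for some $j<r$, since otherwise quantizing its output would give an exact simulator. Since $1\in\mathfrak a^n$, the nonzero number $\gamma=B(P^n(f\le y_j)-t_j)$ lies in $\mathfrak a^n$. It satisfies $|\sigma\gamma|\le Bs_\sigma^n$, so $|\gamma|\ge B^{1-\kappa}\mathsf H^{-n}$.

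**Achievability.** Put $g=m+1$, $n'=n-mg$ and $\mathcal A=\{g\mathbf 1+v:v\in\mathcal U_{n'}\}$. Then $\pi(\mathcal A)\to1$. Since $\binom nu\ge\binom ng$ on $\mathcal A$, the right side of (12) is $O(1/n)$.

Let $\xi$ and $b\ne0$ satisfy (12), and put $\xi'=\xi(p_1\cdots p_m)^g$. Regard $b$ as the linear functional on forms of degree $n'$ in $X_1,\dots,X_m$ given by $b(X^v)=b_{g\mathbf 1+v}$. Then
$$|b(G)-\xi'G(P)|\le O(1/n)\|G\|_1 .$$

Consider the ideal of $\mathbb Q[X]$ generated by the forms vanishing at $P$. Fix finitely many homogeneous generators of it with integer coefficients. On each monomial multiple of a generator, of degree $n'$, the value of $b$ is an integer of size $O(1/n)$, and hence zero. So $b$ factors through evaluation at $P$. Since the trace form is non-degenerate, there is $\gamma\in K\setminus\{0\}$ with
$$b(G)=\sum_\sigma\sigma(\gamma)\,G(\sigma P).\tag{14}$$
This holds for rational forms, and by linearity for complex forms.

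We next bound the norm of $\gamma$ from below. Let $M_j$ be the $\mathbb Z$-span of $\{p^v:v\in\mathcal U_j\}$. Since $\sum p_i=1$, the groups $M_j$ increase, and some $M_{j_0}$ spans $K$ over $\mathbb Q$. Choose an integer $c\ge1$ with $c\,\mathfrak a^{j_0}\subseteq M_{j_0}$. Multiplying by monomials gives $c\,\mathfrak a^{n'}\subseteq M_{n'}$. By (14), $\operatorname{Tr}(c\gamma\mathfrak a^{n'})\subseteq\mathbb Z$. Thus $c\gamma\mathfrak a^{n'}$ lies in the inverse different of $K$, and
$$\prod_\sigma|\sigma\gamma|\ge c'(\mathrm N\mathfrak a)^{-n},\qquad c'=c'(P)>0.\tag{15}$$

The points $\sigma P$ are distinct and have coordinate sum one, so they are pairwise non-proportional. Fix complex forms $G_\sigma$ of degree $\kappa-1$ that equal $1$ at $\sigma P$ and vanish at the other conjugate points. Put $n''=n'-\kappa+1$, and apply (12) and (14) to $X^vG_\sigma$, where $v\in\mathcal U_{n''}$. Every type $u$ involved satisfies $u\ge v$ coordinatewise, so $\binom nu\ge\binom{n''}v$. Therefore
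$$\big|\sigma\gamma-\xi'1\{\sigma=\mathrm{id}\}\big|\,\binom{n''}v\,|(\sigma P)^v|=O(nN).$$
Summing over $v$ yields
$$|\sigma\gamma|\le n^{O(1)}s_\sigma^{-n}\quad(\sigma\ne\mathrm{id}),\qquad|\gamma-\xi'|\le n^{O(1)}.$$
By (15), $|\gamma|\ge n^{-O(1)}\mathsf H^n$. Since $\mathsf H>1$, it follows that $|\xi|\ge|\xi'|\ge n^{-O(1)}\mathsf H^n$. Lemmas 2.1 and 1.1 give Part 1. ∎

**Remark 2.1.** The inequality $\mathsf H(P)\ge1/\min_ip_i$ is strict when $\kappa>1$, because $|\sigma p_i|<s_\sigma$. When $\kappa=1$, equality holds exactly if every $p_i$ is an integer multiple of the smallest one. For all other algebraic seeds, Theorem 2.2 strictly improves the exponent in [2, Prop. 2.3].

**Example 2.1.** For $P=(\frac25,\frac35)$, we have $\mathsf H(P)=5$ and $1/\min_ip_i=2.5$. For $P=(2^{-1/2},1-2^{-1/2})$, we have $\mathsf H(P)=2+2\sqrt2$ and $1/\min_ip_i=2+\sqrt2$.

### 2.3 Non-algebraic seed distributions

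No other seed has an exponential rate.

**Theorem 2.3.** *Assume that some $p_i$ is transcendental. Then for every $Q$ and every $\Lambda>0$, we have $E_{\rm TV}(P^n,Q)\le e^{-\Lambda n}$ for all large $n$.*

*Proof.* Some ratio of the $p_i$ is transcendental, so we may assume that $\tau=p_1/p_2<1$ is transcendental. Choose a type $u^0$ with $|u_i^0-np_i|\le1$ for all $i$. Put
$$T=\big\lfloor\tfrac n8\min_ip_i\big\rfloor,\qquad\mathcal A=\{u^0+s(\mathbf e_1-\mathbf e_2):0\le s\le2T\}.$$
Then $\pi(\mathcal A)\ge n^{-m}$ by (1). The right side of (12) is at most $e^{-cn}$ for some $c=c(P)>0$. By Lemmas 2.1 and 1.1, and since $\Lambda$ is arbitrary, it suffices to show that (12) and $|\xi|\le e^{\Lambda n}$ force an integer vector $b$ to be zero.

Regard $b$ as a functional on polynomials of degree at most $2T$ in one variable $z$, with $b(z^s)=b_{u^0+s(\mathbf e_1-\mathbf e_2)}$. Put $\xi'=\xi p^{u^0}$. Then
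$$|b(G)-\xi'G(\tau)|\le e^{-cn}\|G\|_1.\tag{16}$$

For integers $D,H\ge1$, the pigeonhole principle gives a nonzero $G\in\mathbb Z[z]$ of degree at most $D$, with coefficients bounded by $H$, such that $|G(\tau)|\le H^{-D}/(1-\tau)$. We use it to obtain two polynomials whose values at $\tau$ are $O(e^{-(\Lambda+1)n})$:

- $G_1$ has degree at most $D_1=\lceil2(\Lambda+1)/c\rceil$ and coefficients bounded by $\lceil e^{cn/2}\rceil$.
- $G_2$ has degree at most $T$ and coefficients bounded by a constant $H_2=H_2(P,\Lambda)$.

By (16), for large $n$ the integers $b(z^sG_1)$ and $b(z^sG_2)$ vanish whenever they are defined. Let $G_0\in\mathbb Z[z]$ be the primitive greatest common divisor of $G_1$ and $G_2$. Bézout's identity over $\mathbb Q$ expresses $G_0$ through multiples of $G_1$ and $G_2$ of degree at most $D_1+T\le2T$. Hence $b(G_0)=0$.

The degree of $G_0$ is at most $D_1$. Since $G_0$ divides $G_2$, its leading coefficient has modulus at most $H_2$ and its roots have modulus at most $H_2+1$. So $G_0$ lies in a finite set independent of $n$. As $\tau$ is transcendental, $|G_0(\tau)|$ is bounded away from zero. Now (16) gives $\xi'=O(e^{-cn})$, and then $|b(z^s)|<1$ for all $s$. Thus $b=0$. ∎

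## 3 Universal Simulation of a Finite Random Variable

Let $\mathcal P$ be a class of seed distributions on $\mathcal X$. Following [2], a function $g_n:\mathcal P\to\mathbb R$ is *$\theta$-achievable* if there are simulators $f_{n,k}$, not depending on $P$, such that
$$\limsup_{k\to\infty}|P^n\circ f_{n,k}^{-1}-Q|_\theta\le g_n(P)\qquad\text{for all }P\in\mathcal P .$$
By [2, Thm. 3.3 and Lem. 1.1], the rate $(\max_ip_i)^ne^{o(n)}$ is KS-achievable. Superexponential decay is possible only on a null set.

**Theorem 3.1.** *Assume that $g_n$ is KS- or TV-achievable for each $n$. Then, for almost every $P\in\mathcal P$,*
$$\limsup_{n\to\infty}g_n(P)^{1/n}>0,\qquad\text{and}\qquad g_n(P)\ge q_*n^{-2n}\ \text{ for all large }n.$$

*Proof.* For fixed $n$, the set $\{f_{n,k}\le y_1\}\subseteq\mathcal X^n$ is constant along a subsequence of $k$. So a single $F_n\in\mathcal F_n$ satisfies $g_n\ge|F_n-q_1|$ on $\mathcal P$. By (3) and (5), for every $s>0$,
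$$|\{x\in[0,1]^d:|F_n(x)-q_1|\le q_*s^n\}|\le4ds .$$
By Fatou's lemma, the points that belong to this set for all large $n$ have measure at most $4ds$. Letting $s\to0$ proves the first assertion. Taking $s=n^{-2}$ and applying the Borel–Cantelli lemma proves the second. ∎

## 4 Concluding Remarks

For a continuous target, the largest atom of $P^n$ determines the KS error, and knowing $P$ does not improve the exponent [2]. For a finite target, rounding errors from different type classes can cancel. For almost every known seed, this cancellation is as effective, to leading order in the exponent, as the number of simulators permits. For algebraic seeds, many simulators have the same output distribution, and the height measures the resolution that remains.

Our proofs establish the existence of the simulators and give no efficient way to find them. We also do not exhibit a specific seed with the rate in Theorem 2.1. The true second-order term, and the corresponding rate for Markov seeds, are left open.

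## Appendix A. Proof of Proposition 2.2

Put $S=e^V/\beta$ and $\|a\|_x^2=\|a\|^2+S^2F_a(x)^2$. All subspaces in this appendix are rational. Let $\operatorname{vol}(W)$ and $\operatorname{vol}_x(W)$ be the covolumes of $W\cap\mathbb Z^N$ in $W$ for the norms $\|\cdot\|$ and $\|\cdot\|_x$. Both equal $1$ for $W=\{0\}$. The determinant formula for a rank-one perturbation gives
$$\operatorname{vol}_x(W)=\operatorname{vol}(W)\sqrt{1+S^2h_W(x)^2}.\tag{17}$$
The lattice $W\cap\mathbb Z^N$ has a nonzero integer Plücker coordinate. Hence $\operatorname{vol}(W)\ge e^{-V}w_{\min}^{\,j}$ if $W$ has codimension $j$.

Call every subspace *admissible* in case (a), and every proper subspace admissible in case (b). In both cases, the hypotheses and (17) give
$$\sup_{x\in I}\operatorname{vol}_x(W)\ge1\qquad\text{for every admissible }W.\tag{18}$$

**Step 1: Tame subspaces.** Regularity is assumed only for short integer vectors, so we work with subspaces that contain enough of them. Call $W$ *tame* if $\operatorname{vol}(W)\le\operatorname{vol}(U)$ for all $U\subseteq W$.

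**Claim A.1.** *If $W_0\subseteq W$ and $W_0$ is tame, then there is a tame $W'$ with $W_0\subseteq W'\subseteq W$ and $\operatorname{vol}_x(W')\le\operatorname{vol}_x(W)$ for all $x$.*

Choose $W'$ to minimize $\operatorname{vol}$ among the subspaces between $W_0$ and $W$. The minimum exists because exterior powers of a lattice are discrete. For $U\subseteq W'$, the submodularity of covolume [19] reads
$$\operatorname{vol}(U+W_0)\operatorname{vol}(U\cap W_0)\le\operatorname{vol}(U)\operatorname{vol}(W_0).$$
Since $W_0$ is tame, this gives $\operatorname{vol}(U)\ge\operatorname{vol}(U+W_0)\ge\operatorname{vol}(W')$. So $W'$ is tame. The claim follows from (17) and $h_{W'}\le h_W$.

**Claim A.2.** *If $W$ is tame, then $x\mapsto\operatorname{vol}_x(W)$ is $(\log\lambda,\eta)$-regular on $I$.*

We may assume that $W\ne\{0\}$. A primitive vector $b$ in the dual of $W\cap\mathbb Z^N$ has norm $\operatorname{vol}(\ker b)/\operatorname{vol}(W)\ge1$. By (7), the covering radius of $W\cap\mathbb Z^N$ for $\|\cdot\|$ is at most $N/2$.

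Given a dyadic subcube $J$, choose $x^0\in J$ and a unit vector $v\in W$ with $F_v(x^0)=\sup_Jh_W$. Choose $a\in W\cap\mathbb Z^N$ with $\|a-Nv\|\le N/2$. Then $\|a\|\le2N$ and $F_a(x^0)\ge\frac N2\sup_Jh_W$. By the regularity of $F_a$, outside a subset of $J$ of measure at most $\eta|J|$,
$$h_W(x)\ge\frac{|F_a(x)|}{2N}\ge\frac1\lambda\sup\nolimits_Jh_W .$$
Together with (17), this proves the claim.

**Step 2: Marking.** This is a dyadic form of [13, Thm. 4.1]. To each dyadic subcube $J$ we assign a chain $\mathcal C(J)$ of subspaces, ordered by inclusion. It is a maximal chain among the tame admissible $W$ with $\sup_{x\in J}\operatorname{vol}_x(W)<1$, chosen to contain the chain of the parent cube $\hat J$. By (18), $\mathcal C(I)$ is empty.

If $W\in\mathcal C(J)\setminus\mathcal C(\hat J)$, then the maximality of $\mathcal C(\hat J)$ gives $\sup_{x\in\hat J}\operatorname{vol}_x(W)\ge1$. By Claim A.2,
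$$|\{x\in J:\operatorname{vol}_x(W)<1/\lambda\}|\le\eta|\hat J|=2^d\eta|J|.\tag{19}$$
At most $N$ subspaces are added along any nested sequence of cubes. So the sum of $|J|$ over all these pairs $(J,W)$ is at most $N|I|$. Remove all the sets in (19), and all boundaries of dyadic cubes. The total measure removed is at most $2^dN\eta|I|$.

For a remaining point $x$, let $\mathcal C_x$ be the finite chain consisting of $\{0\}$ and the members of all $\mathcal C(J)$ with $J\ni x$. Its members satisfy $1/\lambda\le\operatorname{vol}_x\le1$. Any other tame admissible $W$ that is comparable with all of them has $\operatorname{vol}_x(W)\ge1$. Otherwise, by continuity, $W$ could be added to $\mathcal C(J)$ for a small $J\ni x$.

Applying Claim A.1, with $W_0$ the largest member of $\mathcal C_x$ contained in $W$, we conclude that
$$\operatorname{vol}_x(W)\ge1/\lambda\quad\text{for every admissible }W\text{ comparable with all members of }\mathcal C_x.\tag{20}$$

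**Step 3: Case (a).** Given $a\in\mathbb Z^N\setminus\{0\}$, let $W_0$ be the largest member of $\mathcal C_x$ not containing $a$. Then $W=W_0+\mathbb Ra$ is comparable with the whole chain. By (20),
$$1/\lambda\le\operatorname{vol}_x(W)\le\operatorname{vol}_x(W_0)\|a\|_x\le\|a\|+S|F_a(x)| .$$
This proves (a).

**Step 4: Case (b).** By (17), $\operatorname{vol}_x(\mathbb R^N)\le e^{-V}(1+S\beta)\le2$. Let $b$ be a nonzero integer functional, with dual norm $\|b\|_x^*$. Let $W_1$ be the smallest member of $\mathcal C_x\cup\{\mathbb R^N\}$ on which $b$ is not identically zero. Then $W=W_1\cap\ker b$ is proper and comparable with the whole chain.

The restriction of $b$ to $W_1$ is a nonzero integer multiple of a primitive dual vector, whose norm is $\operatorname{vol}_x(W)/\operatorname{vol}_x(W_1)$. So (20) gives $\|b\|_x^*\ge1/(2\lambda)$. By (7), the covering radius of $\mathbb Z^N$ for $\|\cdot\|_x$ is at most $N\lambda$. This proves (b). ∎

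## Appendix B. Proof of Proposition 2.3

We first apply Proposition 2.2 in a much smaller degree $k$, where the loss from (5) is affordable. This produces many algebraic points of small degree in most cubes. Constructing nearby algebraic integers by the geometry of numbers goes back to Davenport and Schmidt [20]. These points then prevent integer polynomials of degree $n$ from being too flat.

Put $k=\lceil n^{1/(m+1)}\rceil$, and let $\rho$ be the largest power of $1/2$ not exceeding $n^{-k^m/(2\cdot d!)}$. Then $\log(1/\rho)=\Theta(\ell)$. Throughout, $n$ is large in terms of $m$, and distances in $\mathbb R^d$ are in the maximum norm.

**Claim B.1.** *Outside a set of measure $O(n^{-3})$, every $y\in[0,1]^d$ has the following property. For each $s\in\mathbb R$, there is $B\in\mathbb Z[x_1,\dots,x_d]$ with*
$$\deg B\le k,\qquad\|B-s\|_1\le n^{6k},\qquad|B(y)-s|\le\rho.\tag{21}$$

Apply Proposition 2.2(b) on $[0,1]^d$ to the monomials of degree at most $k$. Their number $N$ satisfies $k^d/d!\le N\le n$. Give each monomial the weight $w=n^k$, and put $\beta=w\sqrt N$, so that $h_{\mathbb R^N}\le\beta$.

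By (5), all polynomials of degree at most $k$ are $(4k\log n,4dn^{-4})$-regular, so we may take $\lambda=4n^{4k}$. By (6), every nonzero $W$ has $\sup h_W\ge wC^{-k}\ge\beta/w$. The hypotheses therefore hold, and the exceptional set has measure $O(n^{-3})$.

Rounding the coefficient vector of the constant polynomial $s$ gives a polynomial $B$ with
$$\|B-s\|_1\le N^2\lambda w\le n^{6k},\qquad|B(y)-s|\le N\lambda\beta w^{-N}\le n^{6k-kN}\le\rho .$$
This proves the claim.

Call a dyadic cube of side $\rho$ *typical* if it contains a point $y$ with this property. Part 1 of the proposition follows. From now on, fix a typical cube $I$ and such a point $y\in I$.

**Claim B.2.** *Every point of $I$ is within $\rho n^{-3}$ of a point $\zeta\in I$ with the following properties. Its coordinates are algebraic integers, they generate a field of degree at most $(2k)^d$, and all their conjugates have modulus at most $n^8$.*

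Put $M=n^{7k}$. Let $v$ be any point such that the closed ball $\Omega$ of radius $\rho n^{-4}$ about $v$ lies in $I$. Every point of $I$ is within $\rho n^{-4}$ of such a $v$, so it suffices to find $\zeta\in\Omega$.

For $1\le i\le d$, choose $B_i$ by (21) with $s=y_i^{2k}+Mv_i$, and define
$$\Phi_i(x)=\frac{B_i(x)-x_i^{2k}}M .$$
Then $|\Phi(y)-v|\le\rho/M$. On $[0,1]^d$, the Lipschitz constant of $\Phi$ is at most $(kn^{6k}+2k)/M\le n^{-5}$. Thus, for $x\in\Omega$,
$$|\Phi(x)-v|\le\rho/M+\rho n^{-5}\le\rho n^{-4}.$$
So $\Phi$ is a contraction of $\Omega$. Its fixed point $\zeta$ satisfies
$$\zeta_i^{2k}=B_i(\zeta)-M\zeta_i\qquad(1\le i\le d).\tag{22}$$

The right sides of (22) have integer coefficients and degree at most $k$. By induction on total degree, $\mathbb Z[\zeta]$ is spanned over $\mathbb Z$ by the $(2k)^d$ monomials whose exponents are all less than $2k$. This proves integrality and the degree bound.

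Every conjugate of $\zeta$ also satisfies (22). If its largest coordinate has modulus $R\ge1$, then
$$R^{2k}\le(n^{6k}+1+2M)R^k\le n^{8k}R^k .$$
Hence $R\le n^8$, and the claim follows.

**A lower bound on $I$.** Let $F\ne0$ be an integer polynomial with $\deg F\le n$ and $\|F\|_1\le n^n$. Markov's inequality gives $\sup_I|\partial_iF|\le2n^2\rho^{-1}\sup_I|F|$. If $F$ vanished at all the points in Claim B.2, we would get $\sup_I|F|\le(2d/n)\sup_I|F|$, which is impossible.

So some $F(\zeta)$ is a nonzero algebraic integer. It has at most $(2k)^d$ conjugates, each of modulus at most $n^{9n}$. Their product is a nonzero integer, and therefore
$$\sup\nolimits_I|F|\ge n^{-9n(2k)^d}.$$
Let $D$ be the least integer with $\rho^D\le n^{-12n(2k)^d}$. Then $D=\Theta(n/k)$, and
$$\sup\nolimits_I|F|\ge n^{3n}\rho^D\ge2(2n)^n\rho^D.\tag{23}$$

**Reduction to degree $2D$.** Let $J=c+[0,t]^d$ be a dyadic subcube of $I$. Expand $F(c+z)=\sum_jF_j(z)$ into homogeneous parts. Then $\sum_j\|F_j\|_1\le(2n)^n$.

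Since $I\subseteq c+[-\rho,\rho]^d$, the terms with $j>D$ contribute at most $(2n)^n\rho^D$ on $I$. By (23), $\sum_{j\le D}\|F_j\|_1\rho^j\ge(2n)^n\rho^D$. Since $t\le\rho$, this implies
$$\sum_{j\le D}\|F_j\|_1t^j\ge(2n)^nt^D .$$

Let $G(x)=\sum_{j\le2D}F_j(x-c)$. Applying (6) to $z\mapsto G(c+tz)$ on the unit cube gives $\sup_J|G|\ge C^{-2D}(2n)^nt^D$. Consequently,
$$\sup\nolimits_J|F-G|\le(2n)^nt^{2D}\le(C^2\rho)^D\sup\nolimits_J|G|\le\frac\varepsilon4\sup\nolimits_J|G|,\qquad\varepsilon:=n^{-2D(m+2)} .$$

By (5), we have $|G|>\varepsilon\sup_J|G|$ outside a subset of $J$ of measure at most $4dn^{-m-2}|J|$. At all such points,
$$|F|\ge\frac{3\varepsilon}4\sup\nolimits_J|G|\ge\frac\varepsilon2\sup\nolimits_J|F| .$$
Thus $F$ is $(L,4dn^{-m-2})$-regular on $I$, with $L=\log(2/\varepsilon)=O((n/k)\log n)=O(\ell)$. The zero polynomial is regular by definition. This proves Part 2. ∎

## References

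[1] J. von Neumann. Various techniques used in connection with random digits. *Nat. Bur. Standards Appl. Math. Ser.* 12, 1951.

[2] L. Yu. Beyond the central limit theorem: Universal and non-universal simulations of random variables by general mappings. arXiv:1808.01750, 2018.

[3] D. E. Knuth and A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity: New Directions and Recent Results*, Academic Press, 1976.

[4] T. S. Han and M. Hoshi. Interval algorithm for random number generation. *IEEE Trans. Inf. Theory* 43, 1997.

[5] G. Böcherer and B. C. Geiger. Optimal quantization for distribution synthesis. *IEEE Trans. Inf. Theory* 62, 2016.

[6] F. A. Saad, C. E. Freer, M. C. Rinard and V. K. Mansinghka. Optimal approximate sampling from discrete probability distributions. *Proc. ACM Program. Lang.* 4 (POPL), 2020.

[7] D. Feldman, R. Impagliazzo, M. Naor, N. Nisan, S. Rudich and A. Shamir. On dice and coins: Models of computation for random generation. *Inform. and Comput.* 104, 1993.

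[8] N. Karmarkar, R. M. Karp, G. S. Lueker and A. M. Odlyzko. Probabilistic analysis of optimum partitioning. *J. Appl. Probab.* 23, 1986.

[9] E. Mossel and Y. Peres. New coins from old: Computing with unknown bias. *Combinatorica* 25, 2005.

[10] Yu. V. Nesterenko. An order function for almost all numbers. *Mat. Zametki* 15, 1974.

[11] F. Amoroso. Polynomials with high multiplicity. *Acta Arith.* 56, 1990.

[12] S. V. Mikhailov. Transcendence type for almost all points in real $m$-dimensional space. *Sb. Math.* 198, 2007.

[13] D. Y. Kleinbock and G. A. Margulis. Flows on homogeneous spaces and Diophantine approximation on manifolds. *Ann. of Math.* 148, 1998.

[14] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* 7, 1973.

[15] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296, 1993.

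[16] V. Beresnevich and S. Velani. An inhomogeneous transference principle and Diophantine approximation. *Proc. London Math. Soc.* 101, 2010.

[17] A. M. Garsia. Arithmetic properties of Bernoulli convolutions. *Trans. Amer. Math. Soc.* 102, 1962.

[18] C. Pisot. La répartition modulo 1 et les nombres algébriques. *Ann. Scuola Norm. Sup. Pisa* 7, 1938.

[19] D. R. Grayson. Reduction theory using semistability. *Comment. Math. Helv.* 59, 1984.

[20] H. Davenport and W. M. Schmidt. Approximation to real numbers by algebraic integers. *Acta Arith.* 15, 1969.
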